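# THE NUMBER OF NEIGHBOURS NEEDED BY VARIABLE KERNEL DENSITY ESTIMATORS UNDER RANDOM CENSORSHIP

Claude

*Autonomous unpublished manuscript*

We consider kernel estimators whose bandwidth at each observation is a multiple of a nearest neighbour distance. The density is positive and Hölder continuous of order $s\le1$, and the error is measured uniformly on an interior interval. If the distance to the $k$th uncensored neighbour is divided by the Kaplan–Meier jump, a fixed $k$ can give the best rate $(\log n/n)^{s/(2s+1)}$ for all such densities if and only if $k\ge2+1/s$. Thus three neighbours suffice for Lipschitz densities, and two do not. Neighbourhoods of prescribed Kaplan–Meier mass $p_n\gg\log n/n$ behave differently. For a smooth kernel, bandwidths of the usual order, and a censoring density bounded above and below, they give the best rate only if $np_n$ is at least of order $(n/\log n)^{s/(2s+1)}$.

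**1. Introduction.** Let $T_i$ be i.i.d. lifetimes with survival function $F$ and density $f$, and let $C_i$ be an independent i.i.d. sequence of censoring times with survival function $G$. The data are $X_i=\min(T_i,C_i)$ and $\delta_i=I(T_i<C_i)$, $i\le n$. The estimator $F_n$ of Kaplan and Meier (1958) puts a mass $w_i$ on each uncensored $X_i$. A variable kernel estimator spreads this mass over a width that depends on the sample point:

$$f_n(x)=\sum_{i:\,\delta_i=1}\frac{w_i}{h_nV_i}\,K\Big(\frac{x-X_i}{h_nV_i}\Big).\tag{1}$$

Here $h_n\to0$, and $V_i$ is a nearest neighbour estimate of $1/f(X_i)$. It is computed from the length $R_i$ of a window centred at $X_i$, in one of two ways.

- *Mass rule.* The window is the shortest one with Kaplan–Meier mass at least $p_n$, and $V_i=R_i/p_n$.
- *Count rule.* The window is the shortest one containing $k$ further uncensored observations, and $V_i=R_i/(kw_i)$.

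Without censoring, both rules give the estimator of Breiman, Meisel and Purcell (1977), including its free multiplier of the neighbour distance. Those authors reported good fits over a wide range of $k$.

Schäfer (1986) treated the mass rule with $h_n=p_n$ and obtained the best uniform rate $(\log n/n)^{1/3}$ for Lipschitz densities. His proof rests on the local convergence of $F_n$, which makes the $V_i$ uniformly consistent when $np_n/\log n\to\infty$. We ask whether this consistency is what determines the rate, and how few neighbours will do once $h_n$ is free.

The other convergence results known to us also use growing neighbourhoods or a consistent pilot estimate. See Devroye (1985), Devroye and Penrod (1986), and Giné and Sang (2010) for complete data, and Tanner (1983), Mielniczuk (1986), and Weissbach (2006) for censored data. Deheuvels and Einmahl (2000) give exact laws for the local increments of $F_n$. Counting uncensored neighbours goes back to Tanner. We divide by $w_i$ so that no smoothness of $G$ is needed.

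Averages of inconsistent fixed-$k$ quantities are known to estimate integrals (Kozachenko and Leonenko (1987)) and, after splitting the sample, functions (Ryu and Kim (2022)). These results do not concern bandwidths.

It turns out that uniform consistency of the $V_i$ is neither necessary nor sufficient. Take a positive Lipschitz density and the kernels of Section 2. In Sections 3 and 4 we show that the count rule attains the best rate with $k=3$, although the $V_i$ then remain random in the limit. With $k=2$ the best rate valid for all such densities is $n^{-1/4}$, and with $k=1$ the error tends to infinity. The obstruction is the tightest cluster of $k+1$ observations. When it dominates, the uniform error has a Fréchet limit law. These statements appear to be new even without censoring.

Section 5 treats the mass rule for kernels with a Lipschitz derivative. The number of neighbours now changes by one wherever $np_nG_n$ crosses an integer, $G_n$ being the Kaplan–Meier estimator of $G$. Suppose that the censoring density is bounded above and below, that $h_n\asymp(\log n/n)^{1/3}$, and that $\log n\ll np_n\ll(n/\log n)^{1/3}$. Then each crossing leaves a ripple of height of order $1/(np_n)$ in $f_n$, and the best rate is lost. We determine the shape of these ripples.

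**2. Notation and assumptions.** The functions $F$ and $G$ are continuous, and $F(B)G(B)>0$. On $[0,B]$ we assume $0<m\le f\le M$ and $|f(x)-f(y)|\le L|x-y|^s$, where $0<s\le1$. We fix $0<a<b<B$ and write $\|\cdot\|$ for the supremum norm on $[a,b]$. The kernel $K$ is a Lipschitz probability density which vanishes outside $[-\frac12,\frac12]$ and is maximal at $0$. Terms of (1) with $V_i\in\{0,\infty\}$ are omitted. The measure defined by a survival function $F$ is written $F(I)$.

The sequences $h=h_n\to0$, $p=p_n\to0$ and $k=k_n=o(n)$ are deterministic. All results also hold along subsequences. Put

$$N=nh,\qquad \sigma_n=(\log n/N)^{1/2},\qquad \rho_n=(\log n/n)^{s/(2s+1)}.$$

The rate $\rho_n$ is minimax already for complete data (Khas'minskii (1978)). For $h\asymp\rho_n^{1/s}$ we have $h^s\asymp\sigma_n\asymp\rho_n$. Positive constants $c,C$ may change from line to line and do not depend on $n$ or $x$.

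We use the representation $w_i=1/(nG_n(X_i))$, as Schäfer does. By Földes and Rejtö (1981), a.s. for large $n$,

$$\sup_{[0,B]}|G_n/G-1|\le\varepsilon_n:=C(\log n/n)^{1/2}.\tag{2}$$

The constant is nonrandom by the Hewitt–Savage law.

The function $\psi(u,v)=v^{-1}K(u/v)$ integrates to $1$ in $u$. For $0<v\le v'$,

$$\psi(u,v)\le Cv^{-1}I(|u|\le v),\qquad |\psi(u,v')-\psi(u,v)|\le C\,\frac{v'-v}{v^2}\,I(|u|\le v').\tag{3}$$

Let $\ell=\min(a,B-b)/2$ and $J=[a-\ell,b+\ell]$. We denote by $f_n^J$ the part of (1) with $X_i\in J$.

Most computations are made for a Poisson process. For this purpose, continue $f$ and $G$ from $[0,B]$ to the line by their values at the endpoints, put $g=fG$, and let $\eta$ be a Poisson process with intensity $ng$. On $[0,B]$ it has the law of the uncensored observations in a sample of Poisson($n$) size. That size equals $n$ with probability at least $cn^{-1/2}$.

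Call a sequence of events *negligible* if they depend only on the points in $[0,B]$ and have probability $O(n^{-2})$ under $\eta$. By Borel–Cantelli, such events a.s. occur only finitely often for the actual sample.

We also use the Mecke formula and the Poincaré inequality (Last and Penrose (2017), Theorems 4.1 and 18.7). For $\Phi\ge0$ and square integrable $\Psi$, they give

$$E\sum_{t\in\eta}\Phi(t,\eta)=n\int E\Phi(t,\eta\cup\{t\})\,g(t)\,dt,\qquad \operatorname{var}\Psi(\eta)\le E\sum_{z\in\eta}\big(\Psi(\eta)-\Psi(\eta\setminus\{z\})\big)^2.$$

**3. Decomposition of $f_n$.** A remote observation can reach $[a,b]$ through a large bandwidth; compare Terrell and Scott (1992). We first bound this effect, with no condition on the tails.

LEMMA 3.1. *Under either rule, a.s. for large $n$, $0\le f_n-f_n^J\le Ch$ on $[a,b]$.*

PROOF. Write $w_iV_i=\alpha_iR_i$, where $\alpha_i=1/k$ or $\alpha_i=w_i/p$. Let $O_i$ be the open window around $X_i$. By minimality of the window, $\sum_{X_l\in O_i}\alpha_l\le1$.

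Given $y$, consider the $X_i\ge y$ with $y\in O_i$. The window of the largest of them contains all of them. The same argument applies on the left, so $\sum_i\alpha_iI(y\in O_i)\le2$.

For large $n$, the interval $[a,b]$ contains more than $k$ uncensored points, or has mass at least $p$, respectively. Hence for $x\in[a,b]$ and $X_i\notin J$,

$$R_i/2\le|x-X_i|+b-a\le C|x-X_i|.$$

On the half of $O_i$ facing away from $x$ we therefore have $\ell\le|y-x|\le C|x-X_i|$. The $i$th term of (1) vanishes unless $hV_i\ge2|x-X_i|$, so it is at most

$$\frac{Ch\,\alpha_iR_i}{|x-X_i|^2}\le Ch\,\alpha_i\int_{|y-x|\ge\ell}\frac{I(y\in O_i)}{|y-x|^2}\,dy.$$

Now sum over $i$. □

In the rest of this section we use the count rule and assume that, for some $\gamma>0$,

$$2\le k\le\log^2n,\qquad N\ge n^\gamma.\tag{4}$$

The following definitions apply both to $\eta$ and to the set of uncensored observations. Let $I_t$ be the shortest closed interval centred at $t$ that contains $k$ points other than $t$. Let $R_t$ be its length, and put $V_t^*=nG(t)R_t/k$.

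Under $\eta$, the variable $(n/k)\int_{I_t}g$ is distributed as the mean $U$ of $k$ independent standard exponential variables. Its ratio to $V_t^*$ lies between two constants. Note that $EU^{-1}\le2$ and $Ee^{U/2}\le2$, and that $EU^{-4}\le C$ for $k\ge5$.

A bar denotes clipping to the interval $[v_0,v_1]$, where $v_0=N^{-2/5}$ and $v_1=\log^2n$. We write $\bar V_t$ for the clipped $V_t^*$. Clipping increases neither differences nor differences of logarithms. With the sum running over the points in $J$, put

$$Z(x)=\sum_{t\in J}G(t)^{-1}\psi\big((x-t)/h,\bar V_t\big),\qquad \bar f(x)=EZ(x)/N,$$

where the expectation is taken under $\eta$.

LEMMA 3.2. *For $x\in[a,b]$ and $y\in[m,M]$,*

$$|\bar f(x)-y|\le C\,E\Big[\frac1{h\bar U}\int_{|t-x|\le Ch\bar U}|f(t)-y|\,dt\Big]+C\big((k/n)^s+k/N+h^2\big).$$

*In particular, $\|\bar f-f\|=O(h^s+k/N)$.*

PROOF. By the Mecke formula, $\bar f(x)=\int_JE\psi(x-t,h\bar V_t)f(t)\,dt$. Only marginal laws enter, so we may define all the windows from a single $U$, by $n\int_{I_t}g=kU$. Then $R_t\le r:=CkU/n$, and $V_t^*=UG(t)/g_t$, where $g_t$ is the average of $g$ over $I_t$.

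Put $W=U/y$. The quantity $|\log(V_t^*/W)|$ is bounded, and it is also at most $C\omega(t)$, where

$$\omega(t)=|f(t)-y|+r^s+G(t-r)-G(t+r).$$

By (3),

$$\big|f(t)\psi(x-t,h\bar V_t)-y\psi(x-t,h\bar W)\big|\le\frac{C\omega(t)}{h\bar U}\,I(|t-x|\le Ch\bar U).$$

Since $\bar W$ does not depend on $t$, the function $y\psi(x-t,h\bar W)$ integrates to exactly $y$ over the line. Monotonicity of $G$ gives $\int(G(t-r)-G(t+r))\,dt\le2r$. Moreover $r/(h\bar U)\le C(1+U)k/N$ and $Er^s\le C(k/n)^s$.

Extending the integral from $J$ to the line costs at most $CP(Ch\bar U\ge\ell)\le Ch^2$. This proves the inequality. For the last assertion take $y=f(x)$. □

LEMMA 3.3. *Outside a negligible event, $\|Z/N-\bar f\|\le C\sigma_n$.*

PROOF. The value $\bar V_t$ depends only on the points within distance $d=\log^4n/(nG(B))$ of $t$. Cut $J$ into consecutive cells of length $d$, the last possibly shorter, and split $Z(x)=\sum_lZ_l$ accordingly. The $Z_l$ with $l$ in a given residue class modulo $3$ are independent.

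Let $\xi_t$ be the summand of $Z(x)$ at $t$. Let $\xi_t'$ be its value when the window is extended to the $(k+1)$th neighbour, the divisor $k$ being kept. Deleting a point $z$ removes $\xi_z$. It also changes $\xi_t$ to $\xi_t'$ whenever $z$ is one of the $k$ nearest neighbours of $t$. There are at most $2k$ such $t$ for each $z$, and $k$ such $z$ for each $t$. The Poincaré and Cauchy–Schwarz inequalities give

$$\sum_l\operatorname{var}Z_l\le E\sum_{t\in\eta\cap J}\big(2\xi_t^2+4k^2(\xi_t'-\xi_t)^2\big).\tag{5}$$

By (3) and the Mecke formula, $E\sum\xi_t^2\le CN\,E\bar U^{-1}\le CN$, and likewise for $\xi_t'$. So (5) is $O(N)$ if $k\le4$.

For $k\ge5$, note that extending the window increases $U$ by $\mathcal E/k$, where $\mathcal E$ is an independent standard exponential variable. By (3),

$$k^2(\xi_t'-\xi_t)^2\le C\mathcal E^2\,\bar U^{-4}\,I\big(|t-x|\le Ch(\bar U+\mathcal E)\big).$$

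Hence (5) is $O(N)$ in this case too.

Each $Z_l$ is nonnegative and at most $C/v_0$ times a Poisson variable with mean $O(\log^4n)$. Replace it by $\min(Z_l,\tau)$, where $\tau=v_0^{-1}\log^5n$. This does not increase its variance. Both $P(Z_l>\tau)$ and the change in the mean are smaller than any power of $1/n$. Since $\tau\sqrt{N\log n}=o(N)$, Bernstein's inequality in each residue class gives, for large $C$,

$$P\big(|Z(x)-EZ(x)|>C\sqrt{N\log n}\big)=O(n^{-4}).$$

Finally, $EZ$ has Lipschitz constant $O(n^2)$. So has $Z$, outside the negligible event that $J$ contains more than $2n$ points. A grid of mesh $n^{-2}$ completes the proof. □

Call a point $t\in J$ *crowded* if $V_t^*<v_0$.

LEMMA 3.4. *There is an integer $q=q(\gamma)$ such that, outside a negligible event, all points in $J$ have $V_t^*\le v_1$, and no interval of length $hv_0$ contains $q$ crowded points.*

PROOF. The first assertion fails with probability at most $CnP(U>cv_1)=O(n^{-2})$.

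Suppose that a fixed interval $I$ of length $2hv_0$ contains $q$ crowded points. Join each of them to its two nearest neighbours. The edges have length at most $Ckv_0/n$. The resulting graph has $j$ vertices, with $q\le j\le3q$, and $l\le j/3$ components, each of which meets $I$.

Choose in each component a spanning tree rooted in $I$. Since $Nv_0\ge1\ge kv_0$, the expected number of such forests is at most

$$C_q(Nv_0)^l(kv_0)^{j-l}\le C_q(k^2Nv_0^3)^{j/3}\le C_q(k^2N^{-1/5})^{q/3}.$$

This is $O(n^{-3})$ if $q>45/\gamma$. It suffices to consider $O(n)$ intervals $I$. □

The crowded points produce the spikes

$$S(x)=\frac1N\sum_{t\text{ crowded}}G(t)^{-1}\psi\big((x-t)/h,V_t^*\big)\ge0.$$

THEOREM 3.5. *For the count rule under (4), a.s. and uniformly on $[a,b]$,*

$$f_n^J=\bar f+S+O(\sigma_n),\qquad f_n-f=S+O(h^s+\sigma_n).\tag{6}$$

*If $j\ge2$ is a fixed integer and $k\ge j$, then*

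$$\|S\|=O_P(n^{1/j}/N),\qquad \|S\|=O\big((n\log^2n)^{1/j}/N\big)\quad a.s.\tag{7}$$

PROOF. Let $D_n$ be the length of the shortest subinterval of $[0,B]$ containing $j+1$ uncensored observations. A window with $k+1$ points has length at least $\lfloor k/j\rfloor D_n$. Thus $V_t^*\ge cnD_n$ at all points in $J$, and Lemma 3.4 gives $\|S\|\le C/(NnD_n)$.

A union bound gives $P(nD_n\le y)\le Cny^j$, which proves the first part of (7). For the second, take $y=(n\log^2n)^{-1/j}$, apply Borel–Cantelli along the powers of $2$, and use that $D_n$ decreases in $n$.

Let $f_n^*$ be $Z/N$ computed without clipping. By Lemma 3.4 it differs from $Z/N+S$ by at most $C/(Nv_0)=O(\sigma_n)$. So Lemma 3.3 gives $f_n^*=\bar f+S+O(\sigma_n)$. In particular, by (7) with $j=2$,

$$\|f_n^*\|=O(1+n^{1/2}\log n/N).\tag{8}$$

Now $V_i=V_{X_i}^*G_n(X_i)/G(X_i)$ and $w_i=1/(nG_n(X_i))$. By (2) and (3),

$$|f_n^J(x)-f_n^*(x)|\le C\varepsilon_n\cdot\frac1N\sum_{t\in J}\frac{I(|x-t|\le2hV_t^*)}{V_t^*}.$$

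The last factor is at most a constant times $f_n^*(x)$ formed with the triangular kernel and with $8h$ in place of $h$. Applying (8) to that choice bounds the difference by $O(\varepsilon_n+\log^{3/2}n/N)=O(\sigma_n)$. This proves the first part of (6). The second follows from Lemmas 3.1 and 3.2. □

**4. Convergence results for the count rule.**

THEOREM 4.1. *If $2+1/s\le k_n\le\log^2n$ and $h\asymp\rho_n^{1/s}$, then the count rule satisfies*

$$\|f_n-f\|=O(\rho_n)\quad a.s.$$

PROOF. Apply Theorem 3.5 with $j=\lceil2+1/s\rceil$. Since $1/j\le s/(2s+1)$ and $2s-1\le s$,

$$\|S\|=O\big(n^{-s/(2s+1)}(\log n)^{(2s-1)/(2s+1)}\big)=O(\rho_n).\qquad\square$$

When the spikes dominate, the error has the following limit law.

THEOREM 4.2. *Let $k\ge2$ be fixed. Assume $N\ge n^\gamma$ for some $\gamma>0$, and $h^s+\sigma_n=o(n^{1/k}/N)$. Then, for the count rule and every $y>0$,*

$$P\big(Nn^{-1/k}\|f_n-f\|\le y\big)\to\exp(-\theta y^{-k}),\qquad \theta=\frac{(kK(0))^k}{k!}\,E(A^k)\int_a^b\frac{f^{k+1}}{G^{k-1}}.$$

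*Here $A=1+Y_1^{-1}+\dots+Y_{k-1}^{-1}$, with $Y_l$ independent and uniform on $[1,2]$.*

PROOF. Put $\beta=n^{-1-1/k}$. To a set $t_0<\dots<t_k$ of uncensored observations in $[0,B]$, with diameter $D=t_k-t_0$, assign the height

$$H=\frac{kK(0)\beta}{G(t_0)^2}\sum_{l=0}^k\frac1{2\max(t_l-t_0,\,t_k-t_l)}\asymp\frac\beta D.$$

Let $H_n$ be the largest height among the sets with $t_0\in[a,b]$. We first show, for every fixed $k\ge1$, that

$$P(H_n\le y)\to\exp(-\theta y^{-k}).\tag{9}$$

This is a Poisson limit of the kind studied by Silverman and Brown (1978).

Write the inner points as $t_0+Du_l$. Lebesgue measure on the sets becomes $D^{k-1}\,dD\,dt_0/(k-1)!$ times the law of $k-1$ independent uniform variables $u_l$ on $[0,1]$. Also $H=kK(0)\beta A/(G(t_0)^2D)$, with $Y_l=2\max(u_l,1-u_l)$. The expected number of sets with $t_0\in[a,b]$ and $H>y$ is therefore asymptotic to

$$\frac{n^{k+1}}{k!}\int_a^bg(t)^{k+1}\,E\Big[\Big(\frac{kK(0)\beta A}{G(t)^2y}\Big)^k\Big]dt=\theta y^{-k}.$$

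This number is a sum of indicators indexed by subsets of $\{1,\dots,n\}$. Each indicator is independent of the family of those with disjoint index sets. By Theorem 1 of Arratia, Goldstein and Gordon (1989), the probability that such a sum vanishes differs from $\exp(-\text{mean})$ by at most $b_1+b_2$. Here $b_1$ sums the products of the probabilities over overlapping pairs, and $b_2$ sums the joint probabilities over distinct overlapping pairs.

We have $b_1=O(1/n)$. A distinct overlapping pair requires at least $k+2$ points in an interval of length $O(\beta)$, so $b_2=O(n\beta)\to0$. This proves (9).

By (6), it remains to compare $Nn^{-1/k}\|S\|$ with $H_n$. Fix a large $\Lambda$, and call a set of $k+1$ points a *cluster* if $D\le\Lambda\beta$. Consider the following objects:

- clusters with a further point within distance $\Lambda\beta$;
- pairs of disjoint clusters within distance $hv_0$ of each other;
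- clusters within distance $hv_0$ of $a$ or $b$.

Since $n^{k+1}\beta^k=1$, their expected number is $O(n\beta+hv_0)\to0$. We may thus suppose that there are none. The neighbours of a cluster point are then the other points of its cluster, so $R_{t_l}=2\max(t_l-t_0,t_k-t_l)$. Cluster points in $J$ are crowded, because the hypothesis gives $n^{1/k}\gg N^{1/2}$.

At any $x\in[a,b]$, at most one cluster contributes to $S(x)$, and that cluster lies in $[a,b]$. Since $K\le K(0)$, it adds at most $(1+o(1))H$ to $Nn^{-1/k}S(x)$. This value is attained at $x=t_0$, where all the arguments of $K$ are $O(1/N)$.

Points outside clusters have $V_t^*\ge c\Lambda n^{-1/k}$. By Lemma 3.4 they add at most $C/\Lambda$ in total. Sets which are not clusters have height at most $C/\Lambda$. Hence, with probability tending to $1$,

$$\big|Nn^{-1/k}\|S\|-H_n\big|\le o(1)H_n+C/\Lambda.$$

Let $\Lambda\to\infty$. □

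For $k=2$ the constant is $\theta=(3+4\log2)K(0)^2\int_a^bf^3/G$. We can now show that the lower bound on $k$ in Theorem 4.1 is sharp.

THEOREM 4.3. *Consider the count rule with fixed $k$.*

(i) *If $k=1$, then $\|f_n-f\|\to\infty$ in probability for every sequence $h\to0$.*

(ii) *If $2\le k<2+1/s$, put $r_n=n^{-s(k-1)/((s+1)k)}$, so that $\rho_n=o(r_n)$. The choice $h=r_n^{1/s}$ gives $\|f_n-f\|=O_P(r_n)$. Conversely, there is a density $f$ satisfying the assumptions of Section 2 such that $r_n/\|f_n-f\|$ is bounded in probability for every admissible $G$ and every sequence $h\to0$.*

PROOF. Take a set attaining $H_n$. Its point $t_0$ has a window of length at most $2D$ and a weight of at least $1/n$. Keeping only this term of (1), we find, for every $h$,

$$\|f_n\|\ge f_n(t_0)\ge\frac{K(0)}{2n^2hD}\ge c\,H_n\,\frac{n^{1/k}}N.\tag{10}$$

For $k=1$ the right side is $cH_n/h$, and (9) gives (i).

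For (ii), put $h^*=r_n^{1/s}$. At $h=h^*$ we have $h^s=n^{1/k}/N=r_n$ and $\sigma_n=o(r_n)$. The upper bound follows from (6) and (7).

For the lower bound, let $y_0=1/(2B)$ and $x_l=a+1/l$, and define on $[0,B]$

$$f(t)=y_0-\sum_{l\ge l_0}\big(2^{-l}-|t-x_l|\big)_+^s.$$

Take $l_0$ so large that the dips are disjoint and lie in $[a,b]$, and that $f\ge y_0/2$. Spread the remaining mass continuously beyond $B$. By passing to subsequences, it suffices to treat three cases.

If $N\le n^{1/(2k)}$, the error tends to infinity in probability by (9) and (10).

If $N>n^{1/(2k)}$ and $h=o(h^*)$, Theorem 4.2 applies, and $n^{1/k}/N\gg r_n$.

Finally, suppose $h\ge ch^*$. For a small fixed $\epsilon$, choose $l$ with $\epsilon h/2<2^{-l}\le\epsilon h$. For large $n$, the other dips are farther than $h^{1/4}$ from $x_l$. With $x=x_l$ and $y=y_0$, the expectation in Lemma 3.2 is therefore at most

$$C\,2^{-l(1+s)}h^{-1}E\bar U^{-1}+CP(Ch\bar U\ge h^{1/4})\le C\epsilon\,2^{-ls}+Ch^{3/2}.$$

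Since $f(x_l)=y_0-2^{-ls}$, a sufficiently small $\epsilon$ gives $\bar f(x_l)-f(x_l)\ge ch^s-C/N$. Both $S$ and $f_n-f_n^J$ are nonnegative. Hence (6) gives, a.s. for large $n$,

$$f_n(x_l)-f(x_l)\ge ch^s-C\sigma_n\ge c'r_n.\qquad\square$$

**5. Convergence results for the mass rule.** Put $\kappa=np$. Throughout this section we assume that

$$\kappa/\log n\to\infty,\qquad p\le h,\qquad K\text{ has a Lipschitz derivative on }\mathbb R.\tag{11}$$

A bar now denotes clipping to $[1/(2M),2/m]$.

Let $\mu$ be the measure with mass $1/G(t)$ at each point $t$ of the configuration. For the sample, $\mu/n$ is the measure by which Schäfer approximates $F_n$. Let $\mathcal L$ be the set of multiples of $\kappa/n$ in $[3\kappa/4,5\kappa/4]$. For $\lambda\in\mathcal L$, put

$$V_t^\lambda=p^{-1}\inf\{r:\mu[t-r/2,t+r/2]\ge\lambda\}.$$

Let $\chi(u,v)=v\chi_0(u)$, where $\chi_0\ge0$ is Lipschitz, has compact support, and equals $1$ on $[-2/m,2/m]$. For $\phi\in\{\psi,\chi\}$, define

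$$Z_\phi^\lambda(x)=\sum_{t\in J}G(t)^{-1}\phi\big((x-t)/h,\bar V_t^\lambda\big),\qquad e_\phi^\lambda(x)=\int E\phi(u,\bar V_{x-hu}^\lambda)\,f(x-hu)\,du.$$

In the integral, $\bar V_t^\lambda$ is computed from $\eta\cup\{t\}$. By the Mecke formula, $EZ_\phi^\lambda=Ne_\phi^\lambda$ on $[a,b]$ for large $n$.

LEMMA 5.1. *A.s. for large $n$, the following holds for all $x\in[a,b]$ and all $\lambda_\pm\in\mathcal L$ such that $\lambda_-\le\kappa G_n/G\le\lambda_+$ on $[x-3h/m,x+3h/m]$:*

$$|f_n(x)-e_\psi^{\lambda_-}(x)|\le C\big(e_\chi^{\lambda_+}(x)-e_\chi^{\lambda_-}(x)+h+\sigma_n\big).$$

PROOF. Cut $J$ into cells $Q$ of length $p$, the last possibly shorter. Let $\Delta_Q$ be the supremum of $|\mu(I)-nF(I)|$ over the intervals $I$ in the $p/m$-neighbourhood of $Q$.

Under $\eta$, the process $\mu-nF$ has independent centred increments and bounded jumps. Its variance on this neighbourhood is $O(\kappa)$. Doob's inequality for its exponential martingales gives

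$$P(\Delta_Q>y)\le C\exp\big(-cy^2/(\kappa+y)\big).\tag{12}$$

In particular, all $\Delta_Q\le\kappa/5$ outside a negligible event. Then no $V_t^\lambda$ with $t\in J$ is clipped. By (2), the $V_i$ with $X_i\in J$ also lie in $[1/(2M),2/m]$.

Define $v(t)$ by $nF[t-pv(t)/2,\,t+pv(t)/2]=\lambda$. The function $pv(t)/2$ has Lipschitz constant $1$. For $t\in Q$,

$$|\bar V_t^\lambda-v(t)|\le C\min(1,\Delta_Q/\kappa),\qquad \mu(Q)\le M\kappa+\Delta_Q.$$

Let $Z_Q$ be the part of $Z_\phi^\lambda(x)$ coming from $Q$. Replacing $\bar V_t^\lambda$ by $v(t)$ changes $Z_Q$ by at most $C\Delta_Q$. The function $t\mapsto\phi((x-t)/h,v(t))$ is bounded and has variation $O(1)$ on $Q$. Integration by parts, as in Schäfer's proof, now gives

$$|Z_Q-z_Q|\le C\Delta_Q,\qquad z_Q:=n\int_Q\phi\big((x-t)/h,v(t)\big)f(t)\,dt.$$

By (12), the variables $(Z_Q-z_Q)I(\Delta_Q\le\kappa)$ have tails bounded by $C\exp(-cy^2/\kappa)$. The truncation changes probabilities and means by less than any power of $1/n$. Only $O(h/p)$ cells contribute, and they fall into boundedly many classes of independent variables. The centred sum therefore has tails bounded by $C\exp(-cy^2/N)$. A union bound over $\mathcal L$ and over a grid in $x$, as in Lemma 3.3, shows that outside a negligible event

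$$\max_{\lambda\in\mathcal L}\|Z_\phi^\lambda/N-e_\phi^\lambda\|\le C\sigma_n.\tag{13}$$

Only points $X_i$ within $2h/m$ of $x$ contribute to $f_n^J(x)$. For intervals $I$ of length at most $2p/m$ centred at such a point, $\mu(I)/\lambda_+\le F_n(I)/p\le\mu(I)/\lambda_-$. Hence $V_{X_i}^{\lambda_-}\le V_i\le V_{X_i}^{\lambda_+}$. By (2) and (3),

$$|Nf_n^J(x)-Z_\psi^{\lambda_-}(x)|\le C\varepsilon_nZ_\chi^{\lambda_+}(x)+C\big(Z_\chi^{\lambda_+}(x)-Z_\chi^{\lambda_-}(x)\big).$$

Apply (13) and Lemma 3.1. □

We need one more observation, for the case of Lipschitz $G$. Let $t=x+O(h)$, and let $\Gamma_l$ be the integral of $ng$ over the window around $t$ that ends at its $l$th neighbour in $\eta$. For every $t$, the $\Gamma_l$ are the arrival times of a unit Poisson process. The increasing function

$$v\mapsto\frac n{\kappa g(x)}\int_{t-pv/2}^{t+pv/2}g$$

equals $v+O(h^s)$ on the clipping range. So the length of this window, divided by $p$ and clipped, equals

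$$W_l+O(h^s),\qquad W_l:=\overline{\Gamma_l/(\kappa g(x))}.\tag{14}$$

THEOREM 5.2. *For the mass rule under (11),*

$$\|f_n-f\|=O\big(h^s+\sigma_n+1/(np)\big)\quad a.s.$$

*If $G(B)=1$, the last term can be omitted.*

PROOF. By (2), we may take $\lambda_\pm=\kappa(1+O(\varepsilon_n))$ in Lemma 5.1. Let $\lambda=\lambda_\pm$ and $t=x+O(h)$. For the configuration $\eta\cup\{t\}$, the process

$$r\mapsto\mu[t-r/2,t+r/2]-\frac1{G(t)}-n\int_{t-r/2}^{t+r/2}f$$

is a martingale with bounded jumps and predictable variation $n\int_{t-r/2}^{t+r/2}f/G$.

Stop it at $r=pV_t^\lambda$. This time has exponential tails, and the $\mu$-mass of the window is then $\lambda+O(1)$. If $Y$ denotes $p^{-1}$ times the integral of $f$ over the window, optional stopping gives

$$EY=\lambda/\kappa+O(1/\kappa),\qquad E(Y-\lambda/\kappa)^2=O(1/\kappa).$$

By (12), outside an event of probability $O(e^{-c\kappa})$ there is no clipping, and $\bar V_t^\lambda=Y/f(x)+O(h^s)$. Consequently the mean and the second moment of $\bar V_t^\lambda-1/f(x)$ are both $O(h^s+\varepsilon_n+1/\kappa)$.

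This bounds $e_\chi^{\lambda_+}-e_\chi^{\lambda_-}$. Since $\partial_v\psi$ is Lipschitz on the clipping range, Taylor's formula at $v=1/f(x)$ gives the same bound for $e_\psi^\lambda(x)-f(x)$. The first assertion follows.

If $G(B)=1$, take $\lambda_\pm=\kappa$. Every window then ends at neighbour number $l=\lceil\kappa\rceil-1$. By (14),

$$e_\psi^\kappa(x)=f(x)\,E\int\psi(u,W_l)\,du+O(h^s)=f(x)+O(h^s).\qquad\square$$

The next theorem shows that, under censoring, the term $1/(np)$ is really present.

THEOREM 5.3. *Assume (11) and $h^s+\sigma_n=o(1/(np))$. Suppose that the censoring times have a density bounded away from $0$ and $\infty$ on $[0,B]$. For $x\in[a,b]$, let $j$ be an integer nearest to $npG_n(x)$, and put*

$$t_n(x)=\inf\{t:npG_n(t)\le j\},\qquad u_n(x)=f(x)\,\frac{x-t_n(x)}h.$$

*Then the mass rule satisfies, a.s. and uniformly on $[a,b]$,*

$$np\,\big(f_n(x)-f(x)\big)=\frac{f(x)}{G(x)}\,u_n(x)K(u_n(x))+o(1).\tag{15}$$

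*In particular, $np\,\|f_n-f\|\to\|f/G\|\,\max_u|uK(u)|$ a.s.*

PROOF. The hypotheses give $\kappa h\to0$ and $p=o(h)$. We apply Corollary 3.2 of Schäfer (1986) with lifetimes and censoring times exchanged; its proof uses only continuity and $F(B)G(B)>0$. It states that, if $q_n\to0$ and $nq_n/\log n\to\infty$, then a.s.

$$\sup|G_n(I)-G(I)|=O\big((q_n\log n/n)^{1/2}\big),$$

the supremum being over the intervals $I\subset[0,B]$ with $G(I)\le q_n$. For $q_n=Ch$ this bound is $o(h)$. Together with (2), it shows that $G_n/G$ oscillates by $o(h)$ on intervals of length $O(h)$. We can therefore choose $\lambda_\pm$ in Lemma 5.1 so that

$$\lambda_\pm G(y)=\kappa G_n(y)+o(\kappa h)\qquad\text{for }y=x+O(h).$$

Write $t_n=t_n(x)$. The function $G$ decreases at a rate bounded above and below. Hence there is a $\zeta=o(h)$ such that, for $\lambda=\lambda_\pm$, $t=x+O(h)$ and $|y-t|\le p/m$,

$$j-1<\lambda G(y)<j+1,\qquad \lambda G(y)>j\ \text{ if }t<t_n-\zeta,\qquad \lambda G(y)<j\ \text{ if }t>t_n+\zeta.$$

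For the second statement, compare $y$ with $y+\zeta/2<t_n$, where $\kappa G_n>j$. The third is symmetric. From now on $\lambda_\pm$, $j$, $t_n$ and $\zeta$ are held fixed, and expectations refer only to $\eta$.

If $t<t_n-\zeta$, every atom of $\mu$ near $t$ has mass strictly between $\lambda/(j+1)$ and $\lambda/j$. Since $t$ itself is an atom, the window ends at the $j$th neighbour. Likewise, if $t>t_n+\zeta$, it ends at the $(j-1)$th neighbour. For the remaining $t$ it lies between these two windows. These descriptions give the correct $\bar V_t^\lambda$ even when the neighbours are farther away than $p/m$, because of the clipping.

Now use (14), together with $E(W_j-W_{j-1})\le C/\kappa$ and $\zeta=o(h)$. We obtain $e_\chi^{\lambda_+}-e_\chi^{\lambda_-}=o(1/\kappa)$. With $z=(x-t_n)/h$, we also obtain

$$\begin{aligned}e_\psi^{\lambda_-}(x)&=f(x)\,E\Big[\int_z^\infty\psi(u,W_j)\,du+\int_{-\infty}^z\psi(u,W_{j-1})\,du\Big]+o(1/\kappa)\\&=f(x)+f(x)\,E\int_{W_{j-1}}^{W_j}\frac z{w^2}K\Big(\frac zw\Big)\,dw+o(1/\kappa).\end{aligned}$$

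The last integrand is bounded and Lipschitz in $w$, uniformly in $z$. Since $j/(\kappa G(x))\to1$, both $W_{j-1}$ and $W_j$ tend to $1/f(x)$ in probability. Moreover $\kappa g(x)(W_j-W_{j-1})$ is at most the standard exponential variable $\Gamma_j-\Gamma_{j-1}$, and equals it with probability tending to $1$. All this is uniform in $x$. Hence

$$\kappa\big(e_\psi^{\lambda_-}(x)-f(x)\big)=\frac{f(x)}{g(x)}\,zf(x)^2K(zf(x))+o(1),$$

and Lemma 5.1 gives (15).

The upper bound for the norm is immediate. For the lower bound, fix $x_0\in(a,b)$ and a real $u$, and put $x=t_n(x_0)+hu/f(x_0)$. Then $x\to x_0$. Since $\kappa G_n$ varies by $o(1)$ on intervals of length $O(h)$, we have $t_n(x)=t_n(x_0)$ for large $n$. Thus $u_n(x)\to u$. Now maximize over $x_0$ and $u$. □

COROLLARY 5.4. *Let $h\asymp\rho_n^{1/s}$, and let $K$ have a Lipschitz derivative.*

(i) *Suppose that the censoring density is bounded away from $0$ and $\infty$ on $[0,B]$, that $np/\log n\to\infty$, and that $p\le h$. The mass rule satisfies $\|f_n-f\|=O(\rho_n)$ a.s. if and only if $\liminf np\,\rho_n>0$.*

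(ii) *Without censoring, the count rule satisfies $\|f_n-f\|=O(\rho_n)$ a.s. for every sequence with $2+1/s\le k_n\le nh$.*

PROOF. Sufficiency in (i) follows from Theorem 5.2. If $np\rho_n\to0$ along a subsequence, Theorem 5.3 shows that $\|f_n-f\|/\rho_n\to\infty$ along it.

For (ii), use Theorem 4.1 at those $n$ where $k_n\le\log^2n$. At the other $n$, the count rule coincides with the mass rule with $p=(k+1)/n$ and with $h(k+1)/k$ in place of $h$. The last assertion of Theorem 5.2 then applies. □
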